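\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Inapproximability of Maximum Weighted Edge Biclique via Pairwise Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximum Weighted Edge Biclique via Pairwise Independence}
\institute{}
\maketitle

\begin{abstract}
In the {\it maximum weighted edge biclique} problem,
$\mathcal{S}$-MWEB, the edges of a complete bipartite graph carry
positive and negative weights from a set $\mathcal{S}$, and a
heaviest biclique is sought. Let $n$ be the number of vertices and
$\eta$ the size of the larger side. Tan proved that if
$|\min\mathcal{S}/\max\mathcal{S}| \in \Omega(\eta^{\delta-1/2})
\cap O(\eta^{1/2-\delta})$ for a constant $\delta\in(0,1/2]$, then
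for some $\epsilon>0$ the problem has no polynomial time
$n^\epsilon$-approximation unless $\mathsf{RP=NP}$. We give a short
proof, consisting of one deterministic reduction from CLIQUE and one
variance computation. It also shows that the approximation problem
is $\mathsf{NP}$-hard. As in the original reduction,
$\min\mathcal{S}$ and $\max\mathcal{S}$ must be computable in time
polynomial in $\eta$. Our technical lemma has two further
applications: 1) $\{-1,1\}$-MWEB is $\mathsf{NP}$-hard to
approximate within $n^\epsilon$ for every $\epsilon<1/5$; and 2) the
theorem extends to weight ratios in $\Omega(\eta^{\delta-1}) \cap
O(\eta^{1-\delta})$.
\end{abstract}

\section{Introduction}

A {\it biclique} of a bipartite graph is a complete bipartite
subgraph. Finding one with the largest number of edges is the {\it
maximum edge biclique} problem (MEB). Peeters \cite{Pee03} proved it
$\mathsf{NP}$-hard, and Feige and Kogan \cite{FK04} conjectured that
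it is hard to approximate within a polynomial factor. Manurangsi
\cite{Man17} obtained such hardness from the Small Set Expansion
Hypothesis together with $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Our
subject is the following weighted version, which Tan \cite{Tan08}
studied in connection with biclustering and data summarization.

\begin{definition}
{\bf $\mathcal{S}$-Maximum Weighted Edge Biclique
($\mathcal{S}$-MWEB)}

\noindent{\bf Instance:} A set $V_1$ of rows, a set $V_2$ of
columns, and weights $w:V_1\times V_2\to\mathcal{S}$, where
$\mathcal{S}$ is a set of integers with
$\min\mathcal{S}<0<\max\mathcal{S}$. We write
$\eta=\max\{|V_1|,|V_2|\}$ and $n=|V_1|+|V_2|$.

\noindent{\bf Question:} Find $U\subseteq V_1$ and $T\subseteq V_2$
maximizing $w(U,T)=\sum_{i\in U,\,t\in T}w(i,t)$. The maximum is
denoted by $\OPT$.
\end{definition}

The set $\mathcal{S}$ may depend on $\eta$. Since a reduction has to
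write weights down, we assume throughout that $\min\mathcal{S}$ and
$\max\mathcal{S}$ are computable in time polynomial in $\eta$. This
is automatic for fixed $\mathcal{S}$ and is implicit in
\cite{Tan08}.\footnote{Some convention of this kind is necessary. If
the weights had $2^\eta$ digits, exhaustive search would take time
polynomial in the input length.} Multiplying all weights by a
positive number changes no approximation ratio, so we rescale them
freely.

The main theorem of \cite[Theorem 5]{Tan08} says that
$\mathcal{S}$-MWEB is $n^\epsilon$-inapproximable for some
$\epsilon>0$, unless $\mathsf{RP=NP}$, whenever
$|\min\mathcal{S}/\max\mathcal{S}| \in \Omega(\eta^{\delta-1/2})
\cap O(\eta^{1/2-\delta})$. Its proof passes from CLIQUE to the
weights $\{-1,0,1\}$, then to $\{-1,1\}$, and then to unbalanced
weights. The last two steps use a random graph product, analyzed by
Hoeffding's inequality and a union bound over all bicliques. For the
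weights $\{-1,1\}$, Gillis and Vavasis \cite{GV18} and Dan et al.\
\cite{Dan15} later proved the exact problem $\mathsf{NP}$-hard by
replacing zeros with Hadamard blocks, a device also used by Roth and
Viswanathan \cite{RV08} and by Feige \cite{Fei14}. These blocks have
balanced signs, and we know of no earlier deterministic reduction for
the whole range of Tan's theorem.

We prove the theorem with a single explicit reduction. Once the
columns of a biclique are fixed, the best rows are those with
positive sum. It is therefore enough to control the error in a row
sum {\it on average over the rows}. This is a second moment estimate,
for which pairwise independence suffices, and so we can list a whole
pairwise independent sample space as the rows of the instance. No
tail inequality, union bound or intermediate problem is needed, and
large and small weight ratios are handled together.

From \cite{Tan08} we keep the $\{-1,0,1\}$ matrix that encodes
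CLIQUE, and the idea of imitating a weight by two others with the
right mean. Our second moment estimate is a biased analogue of the
bound on sums of Hadamard codewords in \cite[Proposition 2]{Fei14}.
The sample space $t\mapsto rt+s \bmod p$ and its use for biased bits
are classical \cite{CW79,Lub86,CG89}.

Sect.~2 contains the complete proof of the theorem. Sect.~3, which
that proof does not use, gives two more applications of the technical
lemma. Sect.~4 lists two questions.

\section{Approximating $\mathcal{S}$-MWEB is Hard}

Let $\omega(H)$ be the clique number of a graph $H$. The only
hardness result we import is the one from which \cite{Tan08} also
starts, Zuckerman's derandomization of a theorem of H\r{a}stad
\cite{Has99}. We state it in gap form.

\begin{lemma}\label{lem:clique}
{\bf(\cite{Zuc07})} For every $\gamma>0$ it is $\mathsf{NP}$-hard,
given an $m$-vertex graph $H$ and a number $k$, to distinguish
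$\omega(H)\ge k$ from $\omega(H)<k/m^{1-\gamma}$.
\end{lemma}

Call $\mathcal{S}$-MWEB {\it $n^\epsilon$-hard} if approximating it
within a factor of $n^\epsilon$ is $\mathsf{NP}$-hard and, unless
$\mathsf{RP=NP}$, no randomized polynomial time algorithm finds an
$n^\epsilon$-approximate solution with probability at least
$1/poly(n)$.

\subsection{A Technical Lemma}

Let $H$ be a graph on a set $V$ of $m$ vertices. For $u,v\in V$ put
\[
A_{uv}=\begin{cases}
1 & \text{if $u=v$,}\\
0 & \text{if $u$ and $v$ are adjacent,}\\
-1 & \text{otherwise.}
\end{cases}
\]

\begin{definition}
{\bf (Simulation)} Consider an instance whose rows are
$V_1=V\times R$ for a finite set $R$, and whose columns are divided
into $m$ groups of size $N$, one for each vertex of $H$. Let
$\phi(t)\in V$ be the group of column $t$, and put
$g_u(T)=\sum_{t\in T}A_{u,\phi(t)}$. The instance {\rm simulates $H$
with error $\sigma$} if, for every $u\in V$ and $T\subseteq V_2$,
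\[
\Ex_{h\in R}\,\bigl|w((u,h),T)-g_u(T)\bigr|\le\sigma ,
\]
where $h$ is uniformly distributed.
\end{definition}

\begin{lemma}\label{lem:tech}
If an instance simulates $H$ with error $\sigma$, then
\[
\left|\frac{\OPT}{N|R|}-\omega(H)\right|\le\frac{m\sigma}{N}.
\]
\end{lemma}

\begin{proof}
Write $z^+=\max\{z,0\}$. Given $T$, let $y_v\le N$ be the number of
its columns in group $v$. If $u\ne v$ are not adjacent, then
$g_u(T)\le y_u-y_v$ and $g_v(T)\le y_v-y_u$, so these are not both
positive. Hence the vertices $u$ with $g_u(T)>0$ form a clique. Each
has $g_u(T)\le N$, with equality when $T$ is the union of the groups
of a clique containing $u$. Thus
\[
N\omega(H)=\max_T\sum_{u\in V}g_u(T)^+ .
\]
For a given $T$ it is optimal to take exactly the rows with positive
sum, so
\[
\frac{\OPT}{|R|}=\max_T\sum_{u\in V}\,\Ex_{h\in R}\,w((u,h),T)^+ .
\]
Since $|x^+-z^+|\le|x-z|$, the two sums differ by at most $m\sigma$
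for every $T$, and therefore so do their maxima. \qed
\end{proof}

\begin{corollary}\label{cor:hard}
Let $d$ be a constant. Suppose that from every graph $H$ with
sufficiently many vertices $m$ one can build, in polynomial time, an
$\mathcal{S}$-MWEB instance with $n=O(m^d)$ that after rescaling
simulates $H$ with error $N/(2m)$. Then $\mathcal{S}$-MWEB is
$n^\epsilon$-hard for every $0<\epsilon<1/d$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:tech} and $\omega(H)\ge1$ give $\omega(H)/2\le
\OPT/(N|R|)\le2\omega(H)$. Choose a rational $\gamma>0$ with
$d\epsilon<1-\gamma$, take $(H,k)$ as in Lemma~\ref{lem:clique}, and
let $\tau=2kN|R|/m^{1-\gamma}$. Graphs of bounded size can be solved
directly, so assume that $m$ is large. If $\omega(H)<k/m^{1-\gamma}$,
then $\OPT<\tau$. If $\omega(H)\ge k$, then $\OPT\ge\tau
m^{1-\gamma}/4\ge\tau n^\epsilon$. Testing whether an
$n^\epsilon$-approximate solution has weight at least $\tau$ thus
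separates the two cases.

Given a randomized algorithm with success probability $1/poly(n)$,
run it polynomially many times and accept if some output has weight
at least $\tau$. This never accepts in the first case, and accepts
with probability at least $1/2$ in the second. Hence
$\mathsf{RP=NP}$. \qed
\end{proof}

\subsection{The Reduction}

We use only the two weights $-a=\min\mathcal{S}$ and
$b=\max\mathcal{S}$. Rescale them so that $\min\{a,b\}=1$, and let
$\rho=\max\{a,b\}=ab$.

Let $p\ge m$ be a prime and $N=\lfloor p/m\rfloor$. The columns are
the integers $0,\dots,mN-1$, divided in any way into $m$ groups of
size $N$. The rows are the triples $(u,r,s)$ with $u\in V$ and
$(r,s)\in R=\{0,\dots,p-1\}^2$. Set
\begin{equation}\label{eq:w}
w((u,r,s),t)=\begin{cases}
b & \text{if }\ (rt+s)\bmod p\ <\ p\cdot\dfrac{a+A_{u,\phi(t)}}{a+b},\\[1ex]
-a & \text{otherwise.}
\end{cases}
\end{equation}

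\begin{lemma}\label{lem:var}
If $\rho\le p$, this instance simulates $H$ with error
$3\sqrt{\rho p}$.
\end{lemma}

\begin{proof}
Fix $u$ and $T$, take $(r,s)\in R$ uniformly, and let
$X_t=w((u,r,s),t)$. For distinct columns $t,t'$, the map
$(r,s)\mapsto(rt+s,rt'+s)$ is a bijection of $\F_p^2$. So the $X_t$
are pairwise independent.

Let $\theta=(a+A_{u,\phi(t)})/(a+b)\in[0,1]$. Then
$\Pr[X_t=b]=\lceil p\theta\rceil/p$, while probability exactly
$\theta$ would give $X_t$ the mean $A_{u,\phi(t)}$. Therefore
\[
\Ex X_t=A_{u,\phi(t)}+e_t,\qquad 0\le e_t\le (a+b)/p\le 2\rho/p ,
\]
and in particular $|\Ex X_t|\le3$. From $(X_t+a)(X_t-b)=0$ we get
\[
\Var X_t\le\Ex X_t^2=ab+(b-a)\Ex X_t\le4\rho .
\]
By pairwise independence and $|T|\le p$,
\[
\Ex\Bigl(\sum_{t\in T}X_t-g_u(T)\Bigr)^2
=\sum_{t\in T}\Var X_t+\Bigl(\sum_{t\in T}e_t\Bigr)^2
\le4\rho p+4\rho^2\le 8\rho p .
\]
The Cauchy--Schwarz inequality finishes the proof. \qed
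\end{proof}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,\frac12]$ be a constant, and suppose that
$\left|\frac{\min\mathcal{S}}{\max\mathcal{S}}\right|\in
\Omega(\eta^{\delta-1/2})\cap O(\eta^{1/2-\delta})$, with both
extremes computable in time polynomial in $\eta$. Then there is a
constant $\epsilon>0$ such that approximating $\mathcal{S}$-MWEB
within a factor of $n^\epsilon$ is $\mathsf{NP}$-hard. Moreover,
unless $\mathsf{RP=NP}$, no randomized polynomial time algorithm
achieves this factor with probability at least $1/poly(n)$.
\end{theorem}

\begin{proof}
Let $c=\lceil3/\delta\rceil$. By Bertrand's postulate there is a
prime $p\in[m^c,2m^c]$, and trial division finds one in time
polynomial in $m$. Build the instance (\ref{eq:w}) with the weights
that belong to its size $\eta=mp^2$. The hypothesis says that
$\rho=O(\eta^{1/2-\delta})$, so
\[
\rho/p=O(m^{1/2}p^{-2\delta})=O(m^{-11/2}).
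\]
Thus Lemma~\ref{lem:var} applies for large $m$. Since $N\ge p/(2m)$,
its error $\sigma=3\sqrt{\rho p}$ satisfies
\[
m\sigma/N\le6m^2\sqrt{\rho/p}=O(m^{-3/4}),
\]
which is at most $1/2$ for large $m$. As $n=O(m^{2c+1})$,
Corollary~\ref{cor:hard} proves the theorem for every
$0<\epsilon<1/(2c+1)$. \qed
\end{proof}

\section{Two Applications}

Other choices of weights in Corollary~\ref{cor:hard} give a better
exponent for $\{-1,1\}$ and a wider range of ratios.

\subsection{$\{-1,1\}$-MWEB}

Tan \cite[Theorem 3]{Tan08} obtained the exponent $1/5$ for these
weights assuming $\mathsf{RP\ne NP}$. The Hadamard blocks of
\cite{RV08,Fei14,GV18,Dan15} give the same exponent
deterministically.

\begin{theorem}
$\{-1,1\}$-MWEB is $n^\epsilon$-hard for every $0<\epsilon<1/5$.
\end{theorem}

\begin{proof}
Let $N=4m^3$, and let $\ell$ be the least integer with $2^\ell\ge
mN$. Label the $mN$ columns by distinct vectors of $R=\F_2^\ell$. Let
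$w((u,h),t)$ be $A_{u,\phi(t)}$ if this is nonzero, and
$(-1)^{\langle h,t\rangle}$ otherwise. As a function of $h$, the
difference $w((u,h),T)-g_u(T)$ is a sum of at most $mN$ distinct
characters. These are orthonormal, so its mean square is at most
$mN$. The error is therefore at most $\sqrt{mN}=N/(2m)$. Since
$n=O(m^5)$, Corollary~\ref{cor:hard} applies. \qed
\end{proof}

\subsection{Weight Ratios Beyond $\sqrt{\eta}$}

The first open question of \cite{Tan08} concerns the ratios
$\eta^\alpha$ with $\alpha\in(-1,-\frac12]\cup[\frac12,1]$. The next
theorem settles all of them except $\alpha=1$. Its construction is
based on Wenger's graphs \cite{Wen91}, and the norm estimate adapts
the computation of their spectrum by Cioab\u{a}, Lazebnik and Li
\cite{CLL14}.

\begin{theorem}\label{thm:wide}
Let $\delta\in(0,1]$ be a constant, and suppose that
$\left|\frac{\min\mathcal{S}}{\max\mathcal{S}}\right|\in
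\Omega(\eta^{\delta-1})\cap O(\eta^{1-\delta})$, with both extremes
computable in time polynomial in $\eta$. Then $\mathcal{S}$-MWEB is
$n^\epsilon$-hard for some $\epsilon>0$.
\end{theorem}

\begin{proof}
Let $D=\lceil2/\delta\rceil$, take a prime $p\in[m^5,2m^5]$, and put
$R=\F_p\times\F_p^D$, $N=p^{D+1}$ and $V_1=V_2=V\times R$. Define
$a,b,\rho$ as in Sect.~2.2. Since $\eta=mN$, we have
$\rho=O(mp^{D-1})$, and so $\rho\le p^D$ for large $m$.

For $\mu\in\{-1,0,1\}$, let $f_\mu:\F_p^D\to\{-a,b\}$ take the value
$b$ at exactly $\lceil p^D(a+\mu)/(a+b)\rceil$ points. Then $|\Ex
f_\mu-\mu|\le2\rho/p^D\le2$. We have $|f_\mu|\le2+f_\mu$ if $a=1$,
and $|f_\mu|\le2-f_\mu$ if $b=1$. In either case $\Ex|f_\mu|\le5$.
Define the $R\times R$ matrix
\[
B_\mu\bigl((x,y),(x',y')\bigr)
=f_\mu\bigl(y-y'+x'\cdot(x,x^2,\dots,x^D)\bigr),
\]
and use $B_{A_{uv}}$ as the weights between the rows $\{u\}\times R$
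and the columns $\{v\}\times R$.

Let $\zeta=e^{2\pi i/p}$ and $\chi_\xi(y)=\zeta^{\langle\xi,y\rangle}$
for $\xi\in\F_p^D$. In the Fourier expansion $f_\mu=\sum_\xi\hat
f_\mu(\xi)\chi_\xi$, every coefficient has modulus at most
$\Ex|f_\mu|\le5$. Substituting this expansion gives
\[
B_\mu=\sum_\xi\hat f_\mu(\xi)\;C_\xi\otimes\chi_\xi\chi_\xi^*,
\qquad C_\xi(x,x')=\zeta^{x'P_\xi(x)},\qquad
P_\xi(x)=\sum_{j=1}^D\xi_jx^j .
\]
The term $\xi=0$ is $(\Ex f_\mu)J$, where $J$ is the all-ones matrix.
The $(x,\tilde x)$ entry of $C_\xi C_\xi^*$ is $p$ if
$P_\xi(x)=P_\xi(\tilde x)$ and $0$ otherwise. For $\xi\ne0$ the
polynomial $P_\xi$ takes each value at most $D$ times, so $C_\xi$ has
operator norm at most $\sqrt{Dp}$. The matrices
$p^{-D}\chi_\xi\chi_\xi^*$ are orthogonal projections onto mutually
orthogonal lines. Hence
\[
\|B_\mu-\mu J\|\le N\cdot2\rho/p^D+5p^D\sqrt{Dp}=O(Nm^{-5/2}).
\]

Fix $u$ and $T$, and let $\mathbf{1}_v\in\{0,1\}^R$ indicate the
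columns of $T$ in group $v$. The differences $w((u,h),T)-g_u(T)$, for
$h\in R$, are the entries of
$\sum_v(B_{A_{uv}}-A_{uv}J)\mathbf{1}_v$. This vector has Euclidean
norm $O(Nm^{-3/2})\sqrt N$. By Cauchy--Schwarz, its $N$ entries have
mean absolute value $O(Nm^{-3/2})$, which is at most $N/(2m)$ for
large $m$. Since $n=O(m^{5D+6})$, Corollary~\ref{cor:hard} applies.
\qed
\end{proof}

\section{Concluding Remarks}

Tan's theorem follows from the hardness of CLIQUE by one
deterministic reduction, because the optimum depends on the rows only
through an average that a second moment controls. Our arguments leave
two questions unanswered.

1. Theorem~\ref{thm:wide} stops short of the weights $\{-\eta,1\}$,
which encode MEB. Can a reduction of this kind reach them, and so
prove the conjecture of \cite{FK04} assuming only $\mathsf{P\ne NP}$?

2. The weights $\{-1,0,1\}$ are hard for every exponent below $1$
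\cite{Tan08}, whereas for $\{-1,1\}$ our proof gives the exponents
below $1/5$. What is the best exponent for $\{-1,1\}$-MWEB?

\end{document}
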